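# Exact Exponents for Covariance Adjustment with Log-Concave Data: Lower Tails and Feasible Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares covariance adjustment problem combines a constraint on the eigenvalues of a matrix with constraints on its entries. We study how the two interact on the exponential scale $n^2$. For a symmetric matrix with zero diagonal and i.i.d. log-concave entries, we compute the limiting log-Laplace transform of convex linear eigenvalue statistics. The convex function may take the value $+\infty$; it must be finite near zero, and its ratio to $t^2$ must have limits at $\pm\infty$. For such data we deduce the exact exponent of the probability that no adjustment is needed, and of the lower tail of the distance to the nearest correlation matrix. We also obtain the volume exponents of the doubly nonnegative cone and of the correlation matrices whose off-diagonal entries lie in a common interval of order $n^{-1/2}$.

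## 1. Introduction

The subject of this paper is the least squares covariance adjustment problem

$$\min_X\left\{\tfrac12\|X-C\|_F^2 \;\middle|\; X\in S^n_+\cap S_B\right\},\tag{1}$$

where $S_+^n$ is the positive semidefinite cone and $S_B$ imposes bounds on the entries. It includes the nearest correlation matrix problem and the projection onto the doubly nonnegative cone; see [1–4].

Xu, Zhang, Huang, and Yang [5] solve (1) by a proximal alternating direction method, which handles the eigenvalues in one step and the entries in the next. They test it on matrices with independent off-diagonal entries of a triangular, hence log-concave, law. Their feasible sets include correlation matrices with bounded entries and the doubly nonnegative cone.

Each half of this splitting is explicit, but little is known quantitatively about the intersection. How large is it? How likely is a random matrix to need no adjustment, or an unusually small one? We answer these questions when the off-diagonal entries are of order $n^{-1/2}$ relative to the diagonal, which is the scale on which both constraints matter.

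The volume of the set of all correlation matrices is known exactly [6], and Hansen [7] studies this set and the typical cost of adjustment in high dimension. Klep, Štrekelj, and Zalar [8] estimate volume radii of the cones between the completely positive and copositive cones up to constant factors.

For Gaussian data, probabilities of spectral events follow from the explicit eigenvalue density [9, 10]. For other independent entries no such density is available. Concentration inequalities give bounds of order $e^{-cn^2}$ without the sharp constant [11]. Exact rates are known at slower speeds: for heavy tails [12], for sparse matrices [13], and for one eigenvalue leaving the bulk [14, 15]. Potechin and Xu [16] recently found the sharp typical value of a random semidefinite program with entrywise constraints. To our knowledge, the exponent of the probability of positive semidefiniteness had not been found on this scale for any non-Gaussian law.

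To state the result, let $N=n(n-1)/2$. Let $\nu=e^{-f}dx$ be a probability law, where $f:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous. Let $W$ be symmetric with zero diagonal and independent entries of law $\nu$ above it. For a symmetric matrix $A$, let $\mu_A$ be the empirical eigenvalue distribution of $A/\sqrt n$, and put

$$G_g(A)=\frac n2\operatorname{Tr}g(A/\sqrt n)=\frac{n^2}{2}\int g\,d\mu_A .$$

We call $g:\mathbb R\to(-\infty,\infty]$ *admissible* if it is convex, lower semicontinuous and finite near $0$, and the limits $c_\pm=\lim_{t\to\pm\infty}g(t)/t^2$ exist in $[0,\infty]$. Set $c(m)=c_\pm m^2$ for $\pm m>0$, and $c(0)=0$. Write $m(\cdot)$ for the mean, $D$ for relative entropy, and

$$\Sigma(\mu)=\iint\log|s-t|\,d\mu(s)\,d\mu(t),\qquad J(\mu)=\tfrac12\log\operatorname{Var}\mu-\tfrac14-\Sigma(\mu).$$

The functional $J$ is nonnegative and vanishes on semicircle laws. Define

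$$\Lambda(g)=\inf\left\{D(\varrho\|\nu)+J(\mu)+\int g\,d\mu+c(m(\varrho))\right\},\tag{2}$$

where $\varrho,\mu$ range over probability laws with $m(\mu)=0$ and $0<\operatorname{Var}\mu=\operatorname{Var}\varrho<\infty$. We prove that, for every admissible $g$,

$$\lim_{n\to\infty}\frac1N\log\mathbb E\,e^{-G_g(W)}=-\Lambda(g).\tag{3}$$

Thus the cost of changing the entries and the cost of changing the bulk spectrum add, and they are coupled only through the variance. The term $c(m)$ pays for the outlying eigenvalue created by a nonzero mean.

The proof removes two rows of the matrix to identify the law of one entry, and then interpolates at fixed variance to an orthogonally invariant ensemble. The use of log-concavity in such a cavity argument goes back to Shcherbina and Tirozzi [17], and the interpolation is in the spirit of [18].

Section 2 collects the tools. Section 3 converts (3) to an entropy maximization problem, which is solved in Section 4. Section 5 gives the applications to (1), and Section 6 concludes.

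## 2. Log-Concave Measures and Invariant Ensembles

Let $\mathbb M_n\cong\mathbb R^N$ be the symmetric matrices with zero diagonal, with coordinates $x_{ij}$, $i<j$. Let $U\in\mathbb M_n$ have all off-diagonal entries equal to $1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $h$ for differential entropy, and $K$ for constants independent of $n$.

Put $F_f(X)=\sum_{i<j}f(x_{ij})$. If $g$ is convex, so is $G_g$. On $\mathbb M_n$ we have $G_t=0$ and $G_{t^2}=F_{x^2}=|X|^2$.

A law is *$\delta$-log-concave* if its density is $e^{-\delta|x|^2/2}$ times a log-concave function. We use the following facts.

**(F1)** Integrating out variables preserves log-concavity of functions and $\delta$-log-concavity of laws [19].

**(F2)** If $P$ is $\delta$-log-concave with $\delta>0$, then [20, 21]

$$\tfrac\delta2|m(P')-m(P)|^2\le D(P'\|P)\le\tfrac1{2\delta}\mathbb E_{P'}\Big|\nabla\log\frac{dP'}{dP}\Big|^2,\qquad \|\varphi-\mathbb E\varphi\|_{L^p}\le K_{p,\delta}\|\nabla\varphi\|_{L^p}\quad(p\ge2).$$

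Also, Lipschitz functions are sub-Gaussian. By the usual net argument, a centered $\delta$-log-concave symmetric matrix satisfies

$$\mathbb Ee^{\kappa x_{12}^2}\le K_\delta,\qquad \mathbb Ee^{\kappa\|X\|^2/n}\le K_\delta,\qquad \kappa=\kappa(\delta)>0.\tag{4}$$

**(F3)** A centered $\delta$-log-concave law with smooth positive density has a Stein kernel. This is a symmetric matrix $T(x)$ with $\|T(x)\|\le1/\delta$ and $\mathbb E[x\varphi(x)]=\mathbb E[T(x)\nabla\varphi(x)]$ [22].

**(F4)** For a strongly convex polynomial $g$, the integral over all symmetric matrices satisfies [9], [23, Section 2.6]

$$\frac1N\log\int e^{-G_g(A)}dA\to a_0+\sup_\mu\Big(\Sigma(\mu)-\int g\,d\mu\Big),\qquad a_0=\tfrac12\log(2\pi e)+\tfrac14 .$$

The functional $\Sigma$ is concave, and it is weakly upper semicontinuous on sets with bounded second moments.

**(F5)** Let $P$ be a log-concave law on $\mathbb M_n$, invariant under permutations of the indices, with $D(P\|\nu^{\otimes N})\le KN$. Then $\mathbb E_Px_{12}^2\le K'(K,\nu)$. Indeed, by superadditivity the law of $x_{12}$ has relative entropy at most $K$. This bounds $\mathbb E|x_{12}|$, because $\nu$ has an exponential moment. Finally, the moments of a log-concave variable are comparable.

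The next lemma is a variant of the central limit theorem for inner products in [24].

**Lemma 1.** *Let $x,y$ be independent vectors of dimension at most $n$, with a common law as in (F3) and covariance $\Gamma$. Let $B$ be symmetric with $\|B\|\le K$. Put $S=x^TBy/\sqrt n$ and $\sigma_n^2=\operatorname{Tr}(B\Gamma B\Gamma)/n$. Then $\mathbb Ee^{isS}-e^{-s^2\sigma_n^2/2}\to0$ for every $s$.*

*Proof.* Let $A=B\Gamma B$. By (F2), a quadratic form in $x$ or $y$ with bounded matrix has variance $O(n)$. Applying (F3) in $x$, and then this bound in $y$, gives

$$\mathbb E[Se^{isS}]=\frac{is}n\mathbb E[y^TBT(x)By\,e^{isS}]=\frac{is}n\mathbb E[\operatorname{Tr}(AT(x))e^{isS}]+O(n^{-1/2}).$$

Applying (F3) to the components of $Ax\,e^{isS}$ gives

$$\mathbb E[\operatorname{Tr}(AT(x))e^{isS}]=\mathbb E[x^TAx\,e^{isS}]+O(\sqrt n)=n\sigma_n^2\mathbb Ee^{isS}+O(\sqrt n).$$

So $\psi(s)=\mathbb Ee^{isS}$ satisfies $\psi'=-s\sigma_n^2\psi+O(n^{-1/2})$, locally uniformly in $s$. Integration proves the claim. □

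**Lemma 2.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex with Lipschitz derivative, and let $\varepsilon>0$. There is a convex polynomial $p$ of degree at least four with $|p(x)-\varphi(x)|\le\varepsilon e^{\varepsilon x^2}$ for all $x$.*

*Proof.* After mollification, $\varphi''$ is bounded and continuous. Polynomials approximate $\sqrt{\varphi''}$ uniformly with respect to the weight $e^{-\varepsilon x^2/4}$ [25]. Square an approximant, integrate twice with the initial values $\varphi(0),\varphi'(0)$, and add a small positive multiple of $x^4$. □

Lemma 2 applies to the Moreau envelopes $M_k\varphi(x)=\min_a\{\varphi(x+a)+ka^2/2\}$ of a proper, lower semicontinuous, convex function $\varphi$. These increase to $\varphi$ as $k\to\infty$.

## 3. Converting (3) to an Entropy Maximization Problem

By the Gibbs variational principle,

$$L_n(f,g):=\frac1N\log\int_{\mathbb M_n}e^{-F_f-G_g}=\frac1N\sup_P\{h(P)-\mathbb E_P(F_f+G_g)\}.$$

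Let $\Phi_n(f,g)$ be the last expression with $P$ restricted to centered laws. Suppose that $f,g$ are convex polynomials and $g''\ge\delta>0$. Then the maximizer for $\Phi_n$ has density proportional to

$$\exp\Big(\theta\sum_{i<j}x_{ij}-F_f(X)-G_g(X)\Big),\tag{5}$$

where $\theta$ minimizes the integral of (5). Indeed, this law is permutation invariant, so the choice of $\theta$ centers every entry. It is $\delta$-log-concave and satisfies (4).

Call $(\varrho,\mu)$ a *pair* if $m(\mu)=0$ and $0<\operatorname{Var}\mu\le\operatorname{Var}\varrho<\infty$. Define

$$\mathcal F_{f,g}(\varrho,\mu)=h(\varrho)-\tfrac12\log\operatorname{Var}\varrho+\Sigma(\mu)+\tfrac14-\int f\,d\varrho-\int g\,d\mu .$$

Contracting $\varrho$ towards its mean preserves $h(\varrho)-\frac12\log\operatorname{Var}\varrho$ and does not increase $\int f\,d\varrho$. So the two variances can be made equal without loss. When $\nu=e^{-f}dx$, this gives

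$$-\Lambda(g)=\sup_{\text{pairs}}\{\mathcal F_{f,g}(\varrho,\mu)-c(m(\varrho))\}.\tag{6}$$

We first treat the case with no entrywise term.

**Lemma 3.** *If $g$ is a strongly convex polynomial, then*

$$\Phi_n(0,g)\to a_0+\sup_{m(\mu)=0}\Big(\Sigma(\mu)-\int g\,d\mu\Big).$$

*Proof.* Define $\Phi_n'$ like $\Phi_n(0,g)$, using centered laws on all symmetric matrices. By orthogonal invariance, $\Phi_n'=\min_\zeta N^{-1}\log\int e^{-G_{g+\zeta t}}$. By (F4), these convex functions of $\zeta$ converge to a coercive function. Their minima therefore converge, and Lagrange duality identifies the limit with the stated one.

It remains to show that $\Phi_n'-\Phi_n(0,g)\to0$. Adding independent uniform $[-\frac12,\frac12]$ diagonal entries to the maximizer for $\Phi_n$ leaves its entropy unchanged. Deleting the diagonal of the maximizer for $\Phi_n'$ lowers its entropy by at most $O(n)$, because the diagonal entries are centered with bounded variances. By (4), either operation changes $\mathbb EG_g$ by $O(n^{3/2})$. □

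## 4. Main Results

In Lemmas 4 and 5, $f$ and $g$ are fixed convex polynomials with $g''\ge\delta>0$, and $\gamma_n\ge0$ is a bounded sequence. The matrix $X$ has the law $P_n$ that attains $\Phi_n(f+\gamma_nx^2/2,g)$. We put $Z=X/\sqrt n$ and write

$$X=\begin{pmatrix}0&\xi&x^T\\ \xi&0&y^T\\ x&y&Y\end{pmatrix}.$$

**Lemma 4.** *Let $\varphi$ be Lipschitz and let $e$ be $\{1,2\}$ or $\{1,3\}$. Then $\operatorname{Var}\big(\mathbb E[\varphi(x_e)\mid Y]\big)=O(n^{-1/2})$.*

*Proof.* Subtract a constant so that $\mathbb E\varphi(x_e)=0$, and put $M=\mathbb E[\varphi(x_e)\mid Y]$. The derivative of $M$ in a unit direction $v$ is $-\operatorname{Cov}(\varphi(x_e),\partial_vG_g\mid Y)$. The Hessian of $G_g$ is bounded in operator norm by a fixed polynomial in $\|Z\|$. Hence (F2), applied conditionally on $Y$, and (4) give $\mathbb E|\nabla M|^2\le K$.

Both $M$ and the law of $Y$ are invariant under permutations of $\{4,\dots,n\}$. So rows 4 and 5 contribute $O(1/n)$ to $\mathbb E|\nabla M|^2$. Let $Y'$ be $Y$ with these rows and columns deleted, and let $M'=\mathbb E[M\mid Y']$. By (F1) and (F2), $\mathbb E(M-M')^2=O(1/n)$.

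The permutation $(1\,4)(2\,5)$ fixes $Y'$ and sends $e$ to some $e'$. Up to errors $O(n^{-1/2})$,

$$\mathbb EM^2=\mathbb E[M\varphi(x_e)]\approx\mathbb E[M'\varphi(x_e)]=\mathbb E[M'\varphi(x_{e'})]\approx\mathbb E[M\varphi(x_{e'})].$$

In the last term we may average $\varphi(x_{e'})$ over permutations of $\{4,\dots,n\}$. The average involves at least $n-3$ distinct entries with equal weights, so its variance is $O(1/n)$ by (F2). □

The next lemma says that, in the limit, the spectral term acts on a single entry only through a quadratic polynomial.

**Lemma 5.** *Every weak limit point of the law of $\xi$ has density proportional to $\exp(-f(\xi)+\theta\xi+\theta'\xi^2)$ for some real $\theta,\theta'$.*

*Proof.* We work along a subsequence on which the law of $\xi$ converges, and pass to further subsequences freely.

*Step 1: moment bounds.* Let $B=Y/\sqrt n$ and

$$\alpha_j=\frac{x^TB^jx}n,\qquad\beta_j=\frac{y^TB^jy}n,\qquad u_j=\frac{x^TB^jy}{\sqrt n}.$$

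Form the power series $\alpha(z)=\sum_{j\ge0}\alpha_jz^{j+2}$, $\beta(z)=\sum_{j\ge0}\beta_jz^{j+2}$ and $u(z)=\xi z+\sum_{j\ge0}u_jz^{j+2}$. The Schur complement formula gives

$$\frac{\det(I-zZ)}{\det(I-zB)}=(1-\alpha)(1-\beta)-\frac{u^2}n,\qquad \sqrt n\,(I-zZ)^{-1}_{12}=\frac{u}{(1-\alpha)(1-\beta)-u^2/n}.\tag{7}$$

By permutation invariance, for $k\ge1$,

$$|\mathbb E(Z^k)_{12}|=\frac{|\mathbb E(\mathbf 1^TZ^k\mathbf 1-\operatorname{Tr}Z^k)|}{n(n-1)}=O(1/n).\tag{8}$$

The gradient of $\sqrt n(Z^k)_{12}$ with respect to $X$ has norm at most $K\|Z\|^{k-1}$. By (F2), every moment of $\sqrt n(Z^k)_{12}$ is therefore bounded. Also $|\alpha_j|,|\beta_j|\le\|Z\|^{j+2}$.

By (7), $\sqrt n(Z^{j+2})_{12}-u_j$ is a fixed polynomial in $1/n$, $\xi$, and the $\alpha_i,\beta_i,u_i$ with $i<j$. By induction, every moment of $u_j$ is bounded. From now on $\alpha,\beta,u$ denote the vectors of coefficients with $j\le\deg g$.

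*Step 2: separating the two rows.* Write the density of $P_n$ as a multiple of $e^{-F_{v_n}-G}$, where

$$G=G_{g-\delta t^2/2},\qquad v_n(\xi)=f(\xi)+(\gamma_n+\delta)\xi^2/2-\theta_n\xi.$$

Integration by parts gives $\mathbb E[v_n'(\xi)+\partial_\xi G]=0$. By (4) and (8), $\theta_n$ is bounded, so we may assume $v_n\to v$ coefficientwise.

For fixed $Y$, regard $G$ as a function of $(\xi,x,y)$ and put

$$R=G(\xi,x,y)-G(0,x,0)-G(0,0,y)+G(0,0,0).$$

By (7), the same mixed difference of $\log\det(I-zZ)=-\sum_kz^k\operatorname{Tr}Z^k/k$ equals

$$\log\Big(1-\frac{u(z)^2}{n(1-\alpha(z))(1-\beta(z))}\Big).$$

Consequently

$$R=Q_{\alpha,\beta}(\xi,u)+n^{-1}R_1(\alpha,\beta,\xi,u,1/n).\tag{9}$$

Here $R_1$ is a fixed polynomial, and $Q_{\alpha,\beta}$ is a quadratic form whose coefficients are fixed polynomials in $\alpha,\beta$.

Let $P^Y$ be the conditional law of $(\xi,x,y)$, and define the probability law $\tilde P^Y\propto e^{R}P^Y$. Under $\tilde P^Y$ the three variables are independent and $\delta$-log-concave. The vectors $x$ and $y$ have the same law, and $\xi$ has density proportional to $e^{-v_n}$.

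The gradients of $\alpha_j,\beta_j,u_j$ in $(x,y)$ have norm at most $K\|Z\|^{j+1}$. So (F2), (9) and Step 1 give

$$\mathbb E\,D(P^Y\|\tilde P^Y)\le\tfrac1{2\delta}\mathbb E|\nabla_{\xi,x,y}R|^2\le K.$$

*Step 3: the Gaussian limit.* By Markov's inequality and Lemma 4, we can choose deterministic matrices $Y=Y_n$ such that:

- $\|B\|$, $D(P^Y\|\tilde P^Y)$, and the second moments of $(\alpha,\beta,\xi,u)$ under $P^Y$ are bounded;
- $|\mathbb E[x\mid Y]|=o(\sqrt n)$;
- $\xi$ has the same limit law under $P^Y$ as under $P_n$.

Let $a$ be the mean of $x$ under $\tilde P^Y$. The first inequality of (F2) gives $|a|=o(\sqrt n)$. Under $\tilde P^Y$, the vectors $\alpha,\beta$ have bounded means and vanishing variances, and

$$u_j=b_j+\frac{(x-a)^TB^j(y-a)}{\sqrt n}+o_{L^2}(1),\qquad b_j=\frac{a^TB^ja}{\sqrt n}.$$

For large $K$, the event $\{|u|\le K\}$ has $P^Y$-probability at least $1/2$. Since the relative entropy is bounded, its $\tilde P^Y$-probability is bounded away from zero. As $u-b$ is tight under $\tilde P^Y$, the vector $b$ is bounded.

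Now apply Lemma 1 to linear combinations of the matrices $B^j$. Along a subsequence, under $\tilde P^Y$, the vector $(\alpha,\beta)$ tends to a constant and $u$ tends in law to a Gaussian vector. This vector may be degenerate, and it is independent of $\xi$.

*Step 4: restoring the interaction.* Under $P^Y$, the vector $(\alpha,\beta,\xi,u)$ is tight, so we may assume that it converges in law. Let $z_n=\mathbb E_{\tilde P^Y}e^{-R}$. For every continuous compactly supported function $\varphi$ of this vector, (9) gives

$$z_n\mathbb E_{P^Y}\varphi=\mathbb E_{\tilde P^Y}[\varphi e^{-R}]\to\tilde{\mathbb E}[\varphi e^{-Q}],$$

where $\tilde{\mathbb E}$ refers to the limit in Step 3. Taking $\varphi\ge0$ equal to $1$ on a large ball shows that $z_n$ has a limit in $(0,\infty)$.

Hence the limit density of $\xi$ is proportional to $e^{-v(\xi)}\tilde{\mathbb E}_ue^{-Q(\xi,u)}$. This Gaussian integral is finite for almost every $\xi$, and so it is the exponential of a polynomial in $\xi$ of degree at most two. □

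**Theorem 6.** *Let $f,g$ be convex polynomials with $\deg f\ge4$ and $g''\ge\delta>0$. Then*

$$\Phi_n(f,g)\to V(f,g):=\sup\{\mathcal F_{f,g}(\varrho,\mu)\mid(\varrho,\mu)\text{ is a pair},\ m(\varrho)=0\}.$$

*The supremum is unchanged if one requires $\int e^{\kappa x^2}d\varrho\le K_\delta$, with the constants of (4).*

*Proof.* *Step 1: the one-dimensional family.* For $t,q>0$ there is exactly one centered law $\varrho_{t,q}$ of variance $q$ with density proportional to $e^{-tf+\theta x+\theta'x^2}$. This holds because the exponential family has natural parameter space $\mathbb R^2$. Among centered laws of variance $q$, this law maximizes $h(\varrho)-t\int f\,d\varrho$. Call the maximum $s(t,q)$, and put $H(t,q)=\int f\,d\varrho_{t,q}$.

Jensen's inequality and comparison with the Gaussian law give $f(0)\le H(t,q)\le\int f\,dN(0,q)$. Since $\partial_ts=-H$,

$$\int_0^1H(t,q)\,dt=\tfrac12\log(2\pi eq)-s(1,q).\tag{10}$$

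The function $H$ is continuous in $q$. It is also nondecreasing in $q$. Indeed, two centered members of the family have a quadratic log density ratio, so their densities cross exactly twice. The one with larger variance then gives the larger integral to every convex function.

*Step 2: interpolation.* For $t\in[0,1]$ and $\gamma\ge0$, let $\phi_n(t,\gamma)=\Phi_n(tf+\gamma x^2/2,g)$. Let $q_n(t,\gamma)$ be the variance of $x_{12}$ under the maximizer. The function $\phi_n$ is convex, and (5) and (F2) give

$$\partial_t\phi_n=-\mathbb Ef(x_{12}),\qquad\partial_\gamma\phi_n=-\frac{q_n}2,\qquad0\le\partial_\gamma^2\phi_n\le\frac{\operatorname{Var}|X|^2}{4N}\le K.\tag{11}$$

Testing with independent Gaussian entries of variance $1/(1+\gamma)$ gives $\phi_n\ge-K-\frac12\log(1+\gamma)$. Jensen's inequality and the Gaussian entropy bound give $\phi_n\le K+\frac12\log q_n$. Since $q_n\le1/\delta$, the variance $q_n$ stays in a compact subset of $(0,\infty)$ when $\gamma$ is bounded. Lemma 5 and (4) now show that, for each $t>0$ and uniformly for bounded $\gamma$,

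$$\partial_t\phi_n(t,\gamma)=-H(t,q_n(t,\gamma))+o(1).\tag{12}$$

The error is bounded uniformly in $t$, so (12) may be integrated.

Put $\Psi_n(t,q)=\min_{\gamma\ge0}\{\phi_n(t,\gamma)+\gamma q/2\}$. For $q$ in a compact subset of $(0,\infty)$, the bounds above show that the minimizing $\gamma$ is bounded. The variance at the minimizer is $\min(q,q_n(t,0))$. The envelope theorem and (12) give

$$\Psi_n(1,q)=\Psi_n(0,q)-\int_0^1H\big(t,\min(q,q_n(t,0))\big)dt+o(1).\tag{13}$$

By Lemma 3 and Lagrange duality,

$$\Psi_n(0,q)\to a_0+E(q),\qquad E(q)=\sup\Big\{\Sigma(\mu)-\int g\,d\mu\;\Big|\; m(\mu)=0,\ \operatorname{Var}\mu\le q\Big\}.$$

Both statements hold locally uniformly in $q$. Since $\phi_n(1,0)\ge\Psi_n(1,q)$ and $H$ is nondecreasing, (10) and (13) yield

$$\liminf\Phi_n(f,g)\ge s(1,q)-\tfrac12\log q+\tfrac14+E(q).\tag{14}$$

The supremum of the right side over $q$ is $V(f,g)$.

*Step 3: equality.* Take any subsequence on which $q_n(1,0)\to q^*$. Fix $t$ and $\gamma\in(0,1]$. By (12) and the monotonicity of $H$, the derivative in $t$ of $\phi_n(t,0)-\phi_n(t,\gamma)$ is at most $o(1)$. With (11), this gives

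$$\tfrac\gamma2q_n(t,0)\ge\phi_n(t,0)-\phi_n(t,\gamma)\ge\phi_n(1,0)-\phi_n(1,\gamma)-o(1)\ge\tfrac\gamma2q_n(1,0)-K\gamma^2-o(1).$$

Letting $n\to\infty$ and then $\gamma\to0$, we find $\liminf q_n(t,0)\ge q^*$.

Now $\Phi_n(f,g)=\Psi_n(1,q_n(1,0))$. So (13) shows that $\Phi_n(f,g)$ tends to the right side of (14) at $q=q^*$. This proves the convergence. It also shows that the supremum can be taken with $\varrho=\varrho_{1,q^*}$. This law is a limit of laws of $x_{12}$ and inherits (4). □

We now remove the restrictions on $f$, $g$ and the mean.

**Theorem 7.** *For every log-concave probability density $e^{-f}$ and every admissible $g$, the limit (3) holds. The value $\Lambda(g)=+\infty$ is allowed.*

*Proof.* Subtracting an affine function, we may assume $g\ge g(0)=0$. We must show that $L_n(f,g)$ tends to (6).

*Upper bound.* Suppose that $L_n(f,g)\to L>-\infty$ along a subsequence. The law proportional to $e^{-F_f-G_g}$ satisfies (F5). So Jensen's inequality gives, for $0<\delta\le1$,

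$$L_n(f+\delta x^2/2,g)\ge L_n(f,g)-K\delta,$$

with $K$ independent of $\delta$.

Let $X$ have the Gibbs law for the left side, and write $X=\bar X+m_nU$ with $\bar X$ centered. By (F5), we may assume $m_n\to m$. By (4), we may assume that the law of $\bar x_{12}$ and the measure $\mathbb E\mu_{\bar X}$ converge, with all moments, to sub-Gaussian laws $\varrho^*$ and $\mu^*$. The limit law of $x_{12}$ has finite entropy relative to $\nu$, so $m$ is interior to the domain of $f$. Put $\hat f=f(m+\cdot)$.

If $m\ne0$, then $X/\sqrt n$ has one eigenvalue $m_n\sqrt n+O(1+\|\bar X\|/\sqrt n)$. By interlacing, the mean empirical distribution of the others tends to $\mu^*$. If $m=0$, the whole mean empirical distribution does. In both cases Fatou's lemma gives

$$\liminf N^{-1}\mathbb EG_g(X)\ge\int g\,d\mu^*+c(m),\qquad\liminf\mathbb Ef(x_{12})\ge\int\hat f\,d\varrho^*.$$

Let $f_k,g_k$ be the polynomials of Lemma 2 for $M_k\hat f$ and $M_kg$, with $\varepsilon=1/k$. Use the law of $\bar X$ as a trial law for $\Phi_n(f_k,g_k+\delta t^2/2)$. Theorem 6 yields

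$$L-K\delta\le V(f_k,g_k+\delta t^2/2)+\int(f_k-\hat f)\,d\varrho^*+\int(g_k-g)\,d\mu^*-c(m).$$

Both integrals have nonpositive upper limits as $k\to\infty$. Hence there are pairs $(\varrho_k,\mu_k)$, with $\varrho_k$ centered and uniformly sub-Gaussian, such that

$$\liminf_k\mathcal F_{f_k,g_k}(\varrho_k,\mu_k)\ge L-K\delta+c(m).$$

Since $\mathcal F_{f_k,g_k}\le\frac12\log(2\pi e\operatorname{Var}\mu_k)-f_k(0)-g_k(0)$, the variances stay away from zero. Pass to weak limits $\varrho,\mu$. Both are centered, and $\operatorname{Var}\varrho_k\to\operatorname{Var}\varrho\ge\operatorname{Var}\mu$. The terms $h$ and $\Sigma$ are upper semicontinuous along this sequence.

We have $\liminf f_k(x_k)\ge\hat f(x)$ whenever $x_k\to x$. Convexity and convergence near $0$ give $f_k\ge-K'(1+|x|)$. The same statements hold for $g_k$. Fatou's lemma therefore gives $\mathcal F_{\hat f,g}(\varrho,\mu)-c(m)\ge L-K\delta$. Translating $\varrho$ by $m$, we obtain $L-K\delta\le-\Lambda(g)$. Let $\delta\to0$.

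*Lower bound, soft constraints.* Take a pair with finite value in (6), and let $m=m(\varrho)$. We may assume that $\varrho$ and $\mu$ have compact supports in the interiors of the domains of $f$ and $g$. To see this, condition both on $[-j,j]$, translate them back to the means $m$ and $0$, and contract them about these means by the factors $1-s$ and $1-2s$. By dominated convergence and convexity, nothing is lost as $j\to\infty$ and then $s\to0$.

Write $\varphi^\varepsilon(x)=\max_{|a|\le\varepsilon}\varphi(x+a)$. For small $\varepsilon>0$, now put $f_k=M_k(f^{2\varepsilon})$ and $g_k=M_k(g^{2\varepsilon})$.

Let $p,r$ be polynomial approximations to $f_k(m+\cdot)$ and $g_k$ from Lemma 2, and let $X$ attain $\Phi_n(p,r+\delta t^2/2)$. Since $g_k'$ is Lipschitz and $g_k\le g^{2\varepsilon}$, interlacing and (4) give

$$\mathbb EG_{g_k}(X+mU)\le\mathbb EG_{g_k}(X)+Nc(m)+o(N).$$

Use $X+mU$ as a trial variable for $L_n(f_k,g_k)$ and apply Theorem 6. For fixed $\delta$, (4) makes the errors of polynomial approximation arbitrarily small, uniformly in $n$. Letting $\delta\to0$ afterwards gives

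$$\liminf_nL_n(f_k,g_k)\ge\mathcal F_{f^{2\varepsilon},g^{2\varepsilon}}(\varrho,\mu)-c(m).\tag{15}$$

*Lower bound, hard constraints.* Put $\Theta_k=F_{f_k}+G_{g_k}$. We have $\Theta_k\ge F_{M_1f}$, and $e^{-M_1f/2}$ is integrable. Together with (15), this shows that for large $n$ the set $\{\Theta_k\le KN\}$ carries at least half of $\int e^{-\Theta_k}$, with $K$ independent of $k$.

By the definition of $M_k$, for each $X$ there are $A\in\mathbb M_n$ and a symmetric $B$ with

$$\Theta_k(X)=F_{f^{2\varepsilon}}(X+A)+G_{g^{2\varepsilon}}(X+B)+\tfrac k4\big(\|A\|_F^2+\|B\|_F^2\big).$$

On $\{\Theta_k\le KN\}$ we thus have $\|A\|_F,\|B\|_F\le\eta n$, where $\eta=O(k^{-1/2})$.

The Frobenius ball of radius $\eta n$ contains an $\varepsilon$-net for the maximum norm and an $\varepsilon\sqrt n$-net for the operator norm, each of size at most $e^{\omega N}$, where $\omega\to0$ as $\eta/\varepsilon\to0$. For the first net, round towards zero to multiples of $\varepsilon$ and count integer vectors of $\ell_1$ norm at most $\eta^2n^2/\varepsilon^2$. For the second, use the dual Sudakov inequality [26]. It bounds the logarithm of the number of radius-$b$ balls of a norm needed to cover the Euclidean unit ball by $K(\mathbb E\|\mathcal G\|/b)^2$, where $\mathcal G$ is standard Gaussian. Here this is $O(\eta^2n^2/\varepsilon^2)$.

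Define

$$\mathcal Z(A,B)=\int_{\mathbb M_n}\exp\big(-F_{f^\varepsilon}(X+A)-G_{g^\varepsilon}(X+B)\big)dX.$$

By Weyl's inequality and the pigeonhole principle, some net points satisfy $\mathcal Z(A_0,B_0)\ge\frac12e^{-2\omega N}\int e^{-\Theta_k}$.

The function $\mathcal Z$ is log-concave by (F1), and it is invariant under simultaneous permutations of the indices. So averaging $(A_0,B_0)$ over permutations does not decrease it. The average has the form $(aU,\,bU+b'I)$, with $|a|,|b|\le2\eta$ and $|b'|\le\eta\sqrt n$. If $4\eta\le\varepsilon$, the substitution $X\mapsto X-bU$ gives

$$\mathcal Z(aU,\,bU+b'I)\le\int_{\mathbb M_n} e^{-F_f-G_g}.$$

Thus $L_n(f,g)\ge L_n(f_k,g_k)-2\omega-o(1)$. Use (15), let $k\to\infty$, and then let $\varepsilon\to0$. □

## 5. Applications to Covariance Adjustment

Define $\chi$ on $(0,1]$ by $\chi(r)=0$ for $r\le\frac14$, and by

$$\chi\Big(\frac{1+w-w^2}{(1+w)^2}\Big)=\tfrac12\log(1+w-w^2)+\tfrac14(1-w)(1-3w),\qquad0\le w\le1.\tag{16}$$

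The argument decreases from $1$ to $\frac14$ as $w$ increases.

**Theorem 8.** *For every log-concave density $\nu$ and every $d>0$,*

$$\lim_{n\to\infty}\frac1N\log\mathbb P\big(dI+W/\sqrt n\succeq0\big)=-\inf_{m(\varrho)\ge0,\ 0<\operatorname{Var}\varrho\le d^2}\Big\{D(\varrho\|\nu)+\chi\Big(\frac{\operatorname{Var}\varrho}{d^2}\Big)\Big\}.$$

*Proof.* Apply Theorem 7 with $g=0$ on $[-d,\infty)$ and $g=\infty$ elsewhere, so that $c_+=0$ and $c_-=\infty$. By (6), we must maximize $\Sigma$ over centered laws on $[-d,\infty)$ of variance at most $q=\operatorname{Var}\varrho$. For $q\le d^2/4$, the semicircle law of variance $q$ is optimal.

For larger $q$ we use hard-edge laws of the type found in [10]. Let $\mu_w$ be the law of $-d+2d(1+\cos\theta)/(1+w)$, where $\theta\in[0,\pi]$ has density $(1-(1-w)\cos\theta-w\cos2\theta)/\pi$. It is centered, with variance $d^2(1+w-w^2)/(1+w)^2$.

Recall that $\log|\cos\theta-\cos\theta'|=-\log2-\sum_{k\ge1}\frac2k\cos k\theta\cos k\theta'$. Hence, on the support, the logarithmic potential of $\mu_w$ equals

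$$\log\frac d{1+w}+(1-w)\cos\theta+\frac w2\cos2\theta,$$

and

$$\Sigma(\mu_w)=\log\frac d{1+w}-\frac{(1-w)^2}2-\frac{w^2}4.$$

The first expression is a convex polynomial of degree at most two in the spectral variable, and it is affine when $w=0$. To the right of the support, substitute $\cosh s$ for $\cos\theta$. There the polynomial exceeds the potential by $(1-w)\sinh s+\frac w2\sinh2s-s\ge0$.

By concavity of $\Sigma$, the law $\mu_w$ is optimal when its variance is $q$, and $\mu_0$ is optimal for all $q\ge d^2$. In the latter case $\varrho$ can be contracted to variance $d^2$ without loss. Finally, $J(\mu_w)$ equals (16). □

We next turn to the optimal value of (1).

**Theorem 9.** *Let $\nu$ be a log-concave density with $\nu((0,\infty))>0$. Let $X^*$ be the nearest correlation matrix to $C=I+W/\sqrt n$, and put $g_\zeta(t)=(\zeta-1-t)_+^2$. For every $\tau>0$,*

$$\lim_{n\to\infty}\frac1N\log\mathbb P\big(\|X^*-C\|_F^2\le\tau n\big)=-\mathcal I(\tau),\qquad\mathcal I(\tau)=\sup_{\lambda,\zeta\ge0}\{\Lambda(\lambda g_\zeta)-\lambda(\tau+\zeta^2)\}.$$

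*Proof.* Let $n\Delta$ be the squared distance from $C$ to the larger set $\{X\succeq0,\ \operatorname{Tr}X=n\}$. By Lagrange duality,

$$\Delta=\max_{\zeta\ge0}\Big\{\int g_\zeta\,d\mu_W-\zeta^2\Big\}.\tag{17}$$

Markov's inequality and Theorem 7 give the upper bound. By Theorem 8, $\mathbb P(C\succeq0)\ge e^{-KN}$ for large $n$. So the convex function $\mathcal I$ is finite, and hence continuous, on $(0,\infty)$.

For the lower bound, fix $0<\tau'<\tau$ and a finite grid $\zeta_1,\dots,\zeta_k\ge0$. Put

$$T_j=\int g_{\zeta_j}d\mu_W,\qquad \ell_n(s)=N^{-1}\log\mathbb P(T_j\le s_j\text{ for all }j),\qquad s^0_j=\tau'+\zeta_j^2.$$

By (F1), $\ell_n$ is concave. It is nondecreasing, and it is uniformly bounded near $s^0$, because there the event contains $\{C\succeq0\}$. So along a subsequence its supergradients $\lambda^n$ at $s^0$ converge to some $\lambda^*\ge0$. For $\lambda>\lambda^*$ componentwise,

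$$\mathbb Ee^{-N\lambda\cdot T}=\prod_j(N\lambda_j)\int_{\mathbb R_+^k}e^{N(\ell_n(s)-\lambda\cdot s)}ds\le Ke^{N(\ell_n(s^0)-\lambda^n\cdot s^0)}.$$

Theorem 7 then gives $\liminf\ell_n(s^0)\ge\lambda^*\cdot s^0-\Lambda(\sum_j\lambda_jg_{\zeta_j})$.

The function $g_\zeta(t)-\zeta^2$ is concave in $\zeta$. Replacing the $\zeta_j$ by their $\lambda$-weighted mean therefore shows that $\Lambda(\sum_j\lambda_jg_{\zeta_j})-\lambda\cdot s^0\le\mathcal I(\tau')$. Letting $\lambda\downarrow\lambda^*$, we get $\liminf\ell_n(s^0)\ge-\mathcal I(\tau')$.

The maximum in (17) is attained at a stationary point, where $\int(1+t-\zeta)_+d\mu_W=1$. This forces $\zeta\le\frac14\int(1+t)^2d\mu_W$. Conditionally on $T\le s^0$, (F5) shows that this bound is at most some $K'$ with probability at least $1/2$, where $K'$ does not depend on the grid. Take a grid of mesh $\varepsilon$ in $[0,K']$. The second derivative in $\zeta$ of the function in (17) is at least $-2$, so

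$$\liminf N^{-1}\log\mathbb P(\Delta\le\tau'+\varepsilon^2)\ge-\mathcal I(\tau').$$

It remains to impose the unit diagonal. Choose $\varepsilon$ and $\tau''$ with $\tau'+\varepsilon^2<\tau''<\tau$. For $b\in\mathbb R^n$, let $p(b)$ be the probability that some $X\succeq0$ with diagonal $b$ satisfies $\|X-C\|_F^2\le\tau''n$.

Round the diagonal of the minimizer for $\Delta$ upwards to multiples of $n^{-2}$. There are only $e^{O(n\log n)}$ outcomes. So $p(b)\ge e^{-o(N)}\mathbb P(\Delta\le\tau'+\varepsilon^2)$ for some $b$ with average $\bar b\in[1,1+n^{-2}]$.

The function $p$ is log-concave and symmetric, so $p(\bar b\mathbf 1)\ge p(b)$. Dividing a positive semidefinite matrix with diagonal $\bar b\mathbf 1$ by $\bar b$ gives a correlation matrix at distance $o(1)$ from it. Letting $\tau'\uparrow\tau$ completes the proof. □

The last two applications concern feasible sets of the kinds used in the experiments of [5].

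*Example 10 (correlation matrices with bounded entries).* Let $l<u$ be finite, with $u>0$. Let $v_n$ be the volume, in the $N$ off-diagonal coordinates, of the set of correlation matrices with $l\le\sqrt nX_{ij}\le u$ for all $i\ne j$. Theorem 8 with $d=1$ and $\nu$ uniform on $[l,u]$ gives

$$\frac{\log v_n}N+\frac12\log n\to\sup\{h(\varrho)-\chi(\operatorname{Var}\varrho)\},$$

where $\varrho$ ranges over laws on $[l,u]$ with $m(\varrho)\ge0$ and $0<\operatorname{Var}\varrho\le1$.

*Example 11 (the doubly nonnegative cone).* Let $\Omega_n$ be the fraction of the Frobenius unit sphere of symmetric matrices that is positive semidefinite and entrywise nonnegative. Let $\mathcal N$ be the standard normal distribution function, and put $\lambda=\mathcal N'(t)/\mathcal N(t)$. Then

$$\begin{aligned}-\frac{\log\Omega_n}N\to\inf_{t\in\mathbb R,\ 0\le w\le1}\Big\{&\tfrac12\log\big[(t+\lambda)^2(1+w-w^2)+(1-t\lambda-\lambda^2)(2+3w)\big]\\&-\log\mathcal N(t)+\tfrac12t\lambda+\tfrac14(1-w)(1-3w)\Big\}.\end{aligned}\tag{18}$$

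To prove this, take a symmetric Gaussian matrix with off-diagonal variance $1$ and diagonal variance $2$. It lies in the cone with probability $\Omega_n$. Given its diagonal, that probability is a log-concave, symmetric, nondecreasing function of the diagonal. It therefore does not decrease when the diagonal is replaced by its average.

For $d>0$, the average exceeds $d\sqrt n$ with probability $e^{-N(d^2/2+o(1))}$. The same estimate holds for the event that every diagonal entry exceeds $d\sqrt n$. Partition the range of $d$ and apply Theorem 8 to the half-normal law. The exponent is then

$$\inf\Big\{D(\varrho\|N(0,1))+\tfrac12d^2+\chi(\operatorname{Var}\varrho/d^2)\Big\},$$

over $d>0$ and laws $\varrho$ on $[0,\infty)$ with $0<\operatorname{Var}\varrho\le d^2$.

We may assume $\operatorname{Var}\varrho/d^2\ge\frac14$ and parametrize this ratio by $w$ as in (16). For fixed $w$ and fixed mean, the Gibbs principle shows that the optimal $\varrho$ is a truncated Gaussian. It is thus a rescaling of $N(t,1)$ conditioned to be positive. That conditioned law has mean $t+\lambda$, variance $1-t\lambda-\lambda^2$, and entropy $\frac12\log(2\pi e)+\log\mathcal N(t)-t\lambda/2$. Minimizing over the scale gives (18).

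Numerical evaluation of (18), which is not part of the proof, gives about $0.977$, near $t=0.73$ and $w=0.51$. The two constraints separately have exponents $\log2$ and $\frac12\log3$ [10], whose sum is about $1.242$.

## 6. Conclusions

For i.i.d. log-concave entries and admissible convex spectral potentials, the interaction between entries and eigenvalues at speed $n^2$ reduces to the variational problem (2) for two laws on the real line. This determines the exponents of the probability of needing no adjustment, of the lower tail of the nearest correlation matrix distance, and of the volumes of two standard feasible sets of (1).

Convexity is used both to separate two rows and to pass from soft to hard constraints. The results do not cover discrete entries or general nonconvex spectral events, so they do not give a full large deviation principle for the spectral measure.

## References

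[1] N. J. Higham, "Computing the nearest correlation matrix—a problem from finance," *IMA Journal of Numerical Analysis*, vol. 22, 2002.

[2] S. Boyd and L. Xiao, "Least-squares covariance matrix adjustment," *SIAM Journal on Matrix Analysis and Applications*, vol. 27, 2005.

[3] Y. Cui, L. Liang, D. Sun, and K.-C. Toh, "On degenerate doubly nonnegative projection problems," arXiv:2009.11272.

[4] V. Noferini and F. Poloni, "Matrix nearness problems revisited," arXiv:2610.40313.

[5] M. Xu, Y. Zhang, Q. Huang, and Z. Yang, "Proximal alternating direction method with relaxed proximal parameters for the least squares covariance adjustment problem," *Abstract and Applied Analysis*, Article ID 598563, 2014.

[6] D. Lewandowski, D. Kurowicka, and H. Joe, "Generating random correlation matrices based on vines and extended onion method," *Journal of Multivariate Analysis*, vol. 100, 2009.

[7] P. R. Hansen, "Correlation matrices in high dimensions: volume, spectrum, and extremes," arXiv:2608.04162.

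[8] I. Klep, T. Štrekelj, and A. Zalar, "A random copositive matrix is completely positive with positive probability," *SIAM Journal on Applied Algebra and Geometry*, vol. 8, 2024.

[9] G. Ben Arous and A. Guionnet, "Large deviations for Wigner's law and Voiculescu's non-commutative entropy," *Probability Theory and Related Fields*, vol. 108, 1997.

[10] D. S. Dean and S. N. Majumdar, "Large deviations of extreme eigenvalues of random matrices," *Physical Review Letters*, vol. 97, 2006.

[11] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electronic Communications in Probability*, vol. 5, 2000.

[12] C. Bordenave and P. Caputo, "A large deviation principle for Wigner matrices without Gaussian tails," *Annals of Probability*, vol. 42, 2014.

[13] F. Augeri, "Large deviations of the empirical spectral measure of supercritical sparse Wigner matrices," *Advances in Mathematics*, 2025.

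[14] A. Guionnet and J. Husson, "Large deviations for the largest eigenvalue of Rademacher matrices," *Annals of Probability*, vol. 48, 2020.

[15] N. A. Cook, R. Ducatez, and A. Guionnet, "Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices," arXiv:2302.14823.

[16] A. Potechin and J. Xu, "Sharp Lovász-theta bounds on random graphs," arXiv:2609.30064.

[17] M. Shcherbina and B. Tirozzi, "Rigorous solution of the Gardner problem," *Communications in Mathematical Physics*, vol. 234, 2003.

[18] J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probability Theory and Related Fields*, vol. 174, 2019.

[19] A. Saumard and J. A. Wellner, "Log-concavity and strong log-concavity: a review," *Statistics Surveys*, vol. 8, 2014.

[20] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

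[21] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Mathematical Research Letters*, vol. 1, 1994.

[22] M. Fathi, "Stein kernels and moment maps," *Annals of Probability*, vol. 47, 2019.

[23] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[24] H. Jiang, Y. T. Lee, and S. S. Vempala, "A generalized central limit conjecture for convex bodies," in *Geometric Aspects of Functional Analysis*, Springer, 2020.

[25] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surveys in Approximation Theory*, vol. 3, 2007.

[26] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
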